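# Deconvolution from panel data when the unknown error characteristic function may vanish on intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deconvolution from $N\ge2$ replicates with i.i.d. additive errors of unknown distribution. Neumann's minimum distance estimators are shown to be strongly consistent, up to location, whenever $\lfloor N/2\rfloor$ replicates would identify every signal distribution if the error distribution were known. The factor two cannot be reduced. For centered errors with finite variance $\sigma^2$, and with no condition on zeros, the asymptotic error for the signal distribution is at most $\sigma/\sqrt{N^2-1}$ in a suitably scaled bounded Lipschitz metric. A modified estimator halves this bound, which is then optimal in the worst case up to a factor $1+O(N^{-2})$.

## 1. Introduction

In a deconvolution problem one wants to recover the distribution of a signal from measurements that contain independent additive noise. For a known noise distribution whose characteristic function has no zeros, the theory goes back to Carroll and Hall [3] and Fan [7]. If this characteristic function vanishes on an interval, a single measurement does not in general determine the signal distribution.

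Replicated measurements can make up for not knowing the noise. In the panel model
$$Y_{ij}=X_i+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,N, \tag{1.1}$$
the variables $X_i\sim P_X$ and $\varepsilon_{ij}\sim P_\varepsilon$ are all independent. Kotlarski [12] showed that two replicates determine both distributions up to location if their characteristic functions $\varphi_X$ and $\varphi_\varepsilon$ have no zeros. Estimators and rates were obtained by Horowitz and Markatou [9] and Delaigle et al. [5] for symmetric errors, and by Li and Vuong [14], Comte and Kappus [4] and Kurisu and Otsu [13] without symmetry; see also Hall and Yao [8]. Neumann [16] proved strong consistency of a minimum distance method under a condition that admits zeros, but no interval of zeros of $\varphi_\varepsilon$.

Later identification results restrict either the zeros or the tails. Evdokimov and White [6] need no condition on the zeros of $\varphi_X$, but their error characteristic functions have only isolated zeros. Capitao-Miniconi et al. [2] allow arbitrary errors and require a signal with tails lighter than exponential. Both papers allow the errors of the two replicates to have different distributions. Luo [15] uses conditions on the support or the tails of the errors. The confidence bands of Kato et al. [11] remain valid when identification fails. We are not aware of a sharp bound on how badly it can fail.

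In this paper we remove the condition on the zeros from the theorems of [16]. For every pair $(P_X,P_\varepsilon)$ we bound the almost sure asymptotic error of the same estimators. The bound has two consequences.

First, it is zero as soon as $N\ge2m$, where $m$ replicates would identify every $P_X$ if $P_\varepsilon$ were known. The theorems of [16] are contained in the case $m=1$. For each $m$ we give an example in which $2m-1$ replicates do not suffice.

Second, for centered errors with finite variance $\sigma^2$, the distribution of the data always determines $\varphi_X(\omega)$ for $|\omega|\le\pi\sqrt{N^2-1}/\sigma$. This frequency is best possible for every $N\ge2$. In a bounded Lipschitz metric whose cap is at least $\sigma$, the smallest asymptotic error that can be guaranteed lies between $\sigma/\sqrt{4N^2-1}$ and $\sigma/\sqrt{4N^2-4}$. It equals the first number if the errors are symmetric or if their distribution is known. Averaging the replicates only guarantees the order $\sigma/\sqrt N$.

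Several of our tools have predecessors. The propagation of phases through the support of a Fourier transform, and counterexamples built from spectral gaps, are familiar from the study of higher-order autocorrelations; see Yellott and Iverson [19] and Jaming and Kolountzakis [10]. Tian et al. [17] used approximation of Lipschitz functions to pass from $N^{-1/2}$ to $N^{-1}$ in binomial mixtures, where the kernel is known. Our main new tool is a variance inequality, Lemma 3.1, which refines one of Bohman [1].

## 2. Assumptions and main results

We observe (1.1), and $N\ge2$ is fixed unless stated otherwise. Write $P=(P_X,P_\varepsilon)$. For any pair $Q=(Q_X,Q_\varepsilon)$ of distributions, with characteristic functions $\tilde\varphi_X$ and $\tilde\varphi_\varepsilon$, put
$$\varphi_Q(\omega_1,\dots,\omega_N)=\tilde\varphi_X(\omega_1+\dots+\omega_N)\,\tilde\varphi_\varepsilon(\omega_1)\cdots\tilde\varphi_\varepsilon(\omega_N).$$
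Thus $\varphi_P$ is the characteristic function of $Z_i=(Y_{i1},\dots,Y_{iN})$. We call $Q$ *equivalent* to $P$ if $\varphi_Q=\varphi_P$. Shifting $Q_X$ by $c$ and $Q_\varepsilon$ by $-c$ gives a pair $Q^c$ equivalent to $Q$. We say that $Q$ is *aligned* with $P$ if it is equivalent to $P$ and, in addition, $\tilde\varphi_X=\varphi_X$ and $\tilde\varphi_\varepsilon=\varphi_\varepsilon$ near the origin.

For a set $A\subset\mathbb R$ containing 0, let $kA=A+\dots+A$ be the $k$-fold sumset, and let
$$r(A)=\sup\{t\ge0:[-t,t]\subset\overline A\}.$$
Define
$$U=\{\omega:\varphi_\varepsilon(\omega)\ne0\},\qquad t_k=r(kU)\in(0,\infty],\qquad \lambda_M=\frac{\pi}{\sigma}\sqrt{1-M^{-2}}.$$
Here $\sigma^2$ is the variance of $P_\varepsilon$. We set $\lambda_M=0$ if $P_\varepsilon$ has no second moment and $\lambda_M=\infty$ if $\sigma=0$. Our results are expressed through the frequencies
$$T_X=\max\Big\{N\lambda_N,\ \max_{1\le k\le N/2}\Big\lfloor \frac Nk\Big\rfloor t_k\Big\},\qquad
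T_\varepsilon=\max\Big\{(N-1)\lambda_N,\ \max_{1\le k\le N/2}\Big\lfloor \frac{N-1}k\Big\rfloor t_k\Big\}.$$
They are always positive. They are infinite under the following condition, which is assumed only where we say so.

**(B)** The set $\lfloor N/2\rfloor U$ is dense in $\mathbb R$.

For $N=2$, assumption (A1) of [16] requires the set $\{\omega:\varphi_\varepsilon(2^{-k}\omega)\varphi_X(2^{-k}\omega)\ne0\ \forall k\ge0\}$ to be dense. For $N\ge3$ it requires this of $\{\omega:\varphi_\varepsilon((N-1)^{-k}\omega)\ne0\ \forall k\ge0\}$. In both cases $U$ itself is then dense, so (A1) implies (B). Condition (B) does not involve $P_X$, and for $N\ge4$ it allows $\varphi_\varepsilon$ to vanish on intervals.

**Lemma 2.1.** *Let $P$ be arbitrary. If $Q$ is equivalent to $P$, then $Q^c$ is aligned with $P$ for some $c\in\mathbb R$. If both error distributions have mean zero, then $c=0$. Every pair aligned with $P$ satisfies*
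$$\tilde\varphi_X(\omega)=\varphi_X(\omega)\quad\text{for }|\omega|\le T_X,\qquad
\tilde\varphi_\varepsilon(\omega)=\varphi_\varepsilon(\omega)\quad\text{for }|\omega|\le T_\varepsilon .$$

We now recall the estimators of [16]. Let $\hat\varphi_n$ be the empirical characteristic function of $Z_1,\dots,Z_n$, averaged over the permutations of the coordinates. For a continuous, strictly positive probability density $K$ on $\mathbb R^N$, put
$$\rho_n(Q)=\int|\varphi_Q(\omega)-\hat\varphi_n(\omega)|K(\omega)\,d\omega .$$
Given positive numbers $\delta_n\to0$, a minimum distance estimator is any pair $\hat P_n=(\hat P_{X,n},\hat P_{\varepsilon,n})$ that minimizes $\rho_n$ up to $\delta_n$ within a prescribed class. There are three classes:

- The *unrestricted* estimator uses all pairs.
- The *median-centered* estimator uses the pairs whose error distribution has 0 as a median.
- The *mean-centered* estimator uses the pairs with $E\xi=0$ and $E|\xi-\xi'|\le\hat\mu_n$, for independent $\xi,\xi'\sim Q_\varepsilon$. Here $\hat\mu_n$ is the average of $|Y_{ij}-Y_{ij'}|$ over all $i$ and all $j<j'$.

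Fix a cap $b>0$. We measure errors by the bounded Lipschitz metric
$$d(P_1,P_2)=\sup\Big\{\int\ell\,d(P_1-P_2):\ |\ell|\le b,\ |\ell(x)-\ell(y)|\le|x-y|\Big\}.$$
It metrizes weak convergence, so consistency in $d$ is the same as consistency in the Lévy distance used in [16]. None of our upper bounds depends on $b$.

**Theorem 2.1.** *Let $N\ge2$ and let $P_X$ and $P_\varepsilon$ be arbitrary. The following statements hold with probability one.*

*(i) For the unrestricted estimator there are shifts $c_n$ such that*
$$\limsup_{n\to\infty}d(\hat P^{c_n}_{X,n},P_X)\le\frac{\pi}{T_X},\qquad
\limsup_{n\to\infty}d(\hat P^{c_n}_{\varepsilon,n},P_\varepsilon)\le\frac{\pi}{T_\varepsilon}. \tag{2.1}$$
*If $\sigma<\infty$, the two bounds are at most $\sigma/\sqrt{N^2-1}$ and $\frac{N}{N-1}\,\sigma/\sqrt{N^2-1}$, respectively.*

*(ii) If $E\varepsilon_{11}=0$, the mean-centered estimator satisfies (2.1) with $c_n=0$.*

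*(iii) Under (B), both bounds in (2.1) are zero. If (B) holds and 0 is the unique median of $P_\varepsilon$, the median-centered estimator converges weakly to $(P_X,P_\varepsilon)$.*

The next theorem explains condition (B). It also shows that the factor two and the constants in Lemma 2.1 are exact.

**Theorem 2.2.** *(i) Let $m\ge1$. If $P_\varepsilon$ is known, then $m$ replicates determine every $P_X$ if and only if $mU$ is dense. There is a pair $P$, with zero means and all moments finite, for which $mU$ is dense but, when $P_\varepsilon$ is unknown, $2m-1$ replicates determine neither $P_X$ nor $P_\varepsilon$ up to location.*

*(ii) Let $N\ge2$, $0<\sigma<\infty$ and $\lambda>\lambda_N$. There are two aligned pairs, with centered errors of variance $\sigma^2$, whose signal characteristic functions differ somewhere in $[0,N\lambda]$ and whose error characteristic functions differ somewhere in $[0,(N-1)\lambda]$.*

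When identification fails, a minimum distance estimator may approach any point of the identified set. It is better to aim at the center of that set. Let $\mathcal S$ be the countable set of distributions with finitely many rational atoms and rational weights. Let $\mathcal D$ consist of the pairs in $\mathcal S^2$ with centered errors. Put
$$\hat\sigma_n^2=\frac1{2n}\sum_{i=1}^n(Y_{i1}-Y_{i2})^2,\qquad
\mathcal C_n=\{Q\in\mathcal D:\ \operatorname{Var}Q_\varepsilon<\hat\sigma_n^2+1,\ \rho_n(Q)<n^{-1/4}\}.$$
Define $\check P_n$ as the first $S$, in a fixed enumeration of $\mathcal S$, that minimizes $\sup_{Q\in\mathcal C_n}d(S,Q_X)$ up to $1/n$. The empty supremum is 0.

To assess this estimator, fix $\sigma_0>0$ and let
$$\mathcal R=\inf_{(S_n)}\ \sup_{P:\ E\varepsilon_{11}=0,\ \sigma\le\sigma_0}\ \limsup_{n\to\infty}E\,d(S_n,P_X),$$
where the infimum runs over all sequences of estimators of $P_X$. Define $\mathcal R_{\rm sym}$ in the same way with $P_\varepsilon$ restricted to be symmetric. Define $\mathcal R_{\rm known}$ in the same way as $\mathcal R$, but let the estimators depend on $P_\varepsilon$.

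**Theorem 2.3.** *Let $N\ge2$.*

*(i) If $E\varepsilon_{11}=0$ and $\sigma<\infty$, then almost surely*
$$\limsup_{n\to\infty}d(\check P_n,P_X)\le\frac{\pi}{2T_X}\le\frac{\sigma}{\sqrt{4N^2-4}}.$$

*(ii) If $b\ge\sigma_0$, then*
$$\mathcal R_{\rm known}=\mathcal R_{\rm sym}=\frac{\sigma_0}{\sqrt{4N^2-1}}\ \le\ \mathcal R\ \le\ \frac{\sigma_0}{\sqrt{4N^2-4}}.$$

**Remark 1.** (i) *Errors without moments:* Since $T_X\ge Nt_1$, the first bound in (2.1) is $O(1/N)$ for every error distribution. The function $\varphi_\varepsilon(\omega)=(1-|\omega|)_+$ serves in [16] as an example where consistent estimation is impossible. There Theorem 2.1 gives the bound $\pi/N$.

(ii) *Light tails:* The proof of Theorem 2.1 shows that the shifted estimators approach the set of pairs aligned with $P$. They are therefore consistent whenever this set is $\{P\}$. This is the case for every $P_\varepsilon$ if $Ee^{c|X_1|}<\infty$ for some $c>0$, which includes the signals of [2]. Indeed, $\varphi_X$ is then determined by its values near 0, and it has isolated zeros.

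(iii) *Limitations:* The errors must be identically distributed. The limit $n\to\infty$ is taken at a fixed $P$, and we prove no rate in $n$. We do not determine $\mathcal R$ exactly. The ratio of our two bounds is below $1.12$ for $N=2$, below $1.05$ for $N=3$, and $1+O(N^{-2})$ in general.

## 3. Proofs

Bohman [1] showed that a distribution whose characteristic function vanishes outside $(-L,L)$ has variance at least $\pi^2/L^2$. We begin with a version that uses only finitely many zeros.

**Lemma 3.1.** *Let $M\ge2$ be an integer and $L>0$. Let $\xi$ have finite variance $\sigma^2$ and characteristic function $\varphi$. If $\varphi$, $\varphi'$ and $\varphi''$ vanish at $L,2L,\dots,(M-1)L$, then $\sigma^2L^2\ge\pi^2(1-M^{-2})$.*

**Proof.** After scaling and centering we may assume that $L=1$ and $E\xi=0$. For a trigonometric polynomial $p$ of degree at most $M-1$, with constant term $p_0$, the hypothesis gives
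$$E[\xi^jp(\xi)]=p_0\,E\xi^j,\qquad j=0,1,2. \tag{3.1}$$
Put $\tau=\pi/M\le\pi/2$, $x_\pm=\pi\pm\tau$ and $w(x)=\cos x+\cos\tau$. The complex zeros of $w$ are the points $x_\pm+2\pi\mathbb Z$, and they are simple. Consider the shifted Fejér–Korovkin kernel
$$R(x)=\frac{1+\cos M(x-\pi)}{w(x)^2}.$$
The numerator has double zeros on $x_++(2\pi/M)\mathbb Z$, a set that contains the zeros of $w$. Hence $R$ is an even, nonnegative trigonometric polynomial of degree $M-2$, with constant term $R_0>0$.

The polynomial $Rw$ has degree $M-1$ and vanishes at $M$ equidistant points of the circle, so its constant term is zero. The same is true of the odd polynomial $R(x)\sin x$. For real $\alpha,\gamma$ let
$$G(x)=x^2-x_-x_++\frac{2\tau}{\sin\tau}\,x\sin x+(\alpha+\gamma x^2)\,w(x).$$
By (3.1), $E[R(\xi)G(\xi)]=R_0(\sigma^2-x_-x_+)$. Since $x_-x_+=\pi^2(1-M^{-2})$, it suffices to choose $\alpha$ and $\gamma$ so that $G\ge0$.

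At the zeros of $w$ we have
$$G(x)=\begin{cases}(x-x_-)(x+x_+),& x\in x_-+2\pi\mathbb Z,\\ (x+x_-)(x-x_+),& x\in x_++2\pi\mathbb Z.\end{cases} \tag{3.2}$$
In particular $G(x_\pm)=0$. We choose $\alpha,\gamma$ so that also $G'(x_\pm)=0$, that is,
$$\alpha+\gamma x_\pm^2=\mp\frac{2\pi-2\tau x_\pm\cot\tau}{\sin\tau}.$$
Subtracting these equations gives $\gamma=-(1-\tau\cot\tau)/(\tau\sin\tau)<0$.

We first show that $G\ge0$ on $[0,2\pi]$. The even meromorphic function
$$D(z)=\frac{G(z)}{w(z)(z^2-x_-^2)(z^2-x_+^2)}$$
has poles only at $\pm u_k$ and $\pm v_k$, where $u_k=x_-+2\pi k$, $v_k=x_++2\pi k$ and $k\ge1$. Fix $x\in(0,2\pi)$ and integrate $zD(z)/(z^2-x^2)$ around the squares with corners $2\pi\nu(\pm1\pm i)$, $\nu\in\mathbb N$. On these squares $1/w(z)$ and $\sin z/w(z)$ are uniformly bounded. The integrand is therefore $O(|z|^{-3})$, and the integrals tend to zero. The residue theorem, (3.2) and $w'(v_k)=-w'(u_k)=\sin\tau$ give
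$$D(x)=\frac2{\sin\tau}\sum_{k\ge1}\left\{\frac{u_k}{(u_k^2-x^2)(u_k+x_-)(u_k-x_+)}-\frac{v_k}{(v_k^2-x^2)(v_k+x_+)(v_k-x_-)}\right\}.$$
Every summand is positive. Indeed, $x<u_k<v_k$, the function $z/(z^2-x^2)$ decreases for $z>x$, and
$$u_k+x_-<v_k+x_+,\qquad 0<u_k-x_+<v_k-x_-.$$
On $[0,2\pi]$ the function $w$ has the sign of $(x^2-x_-^2)(x^2-x_+^2)$. Hence $G\ge0$ on this interval.

Next, $\sin t/t$ decreases on $[0,\tau]$ and $\int_0^\tau(t-2\tau/3)\,t\,dt=0$. It follows that $\int_0^\tau(t-2\tau/3)\sin t\,dt\le0$, and thus
$$|\gamma|(1+\cos\tau)=\frac{\int_0^\tau t\sin t\,dt}{\tau\int_0^\tau\sin t\,dt}\le\frac23 .$$
Therefore $1+\gamma w\ge1/3$. Now
$$G(x+2\pi)-G(x)=4\pi\Big[(1+\gamma w(x))(x+\pi)+\frac{\tau}{\sin\tau}\sin x\Big].$$
For $0\le x\le\pi$ both terms in the bracket are nonnegative. For $x\ge\pi$ the bracket is at least $2\pi/3-\pi/2>0$. So $G\ge0$ on $[0,\infty)$. Since $G$ is even, the lemma follows. $\square$

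**Proof of Lemma 2.1.** (i) *Alignment.* This step is the local argument of [12] and [16]. Evaluating $\varphi_Q=\varphi_P$ at $(u,-u,0,\dots,0)$ gives $|\tilde\varphi_\varepsilon|=|\varphi_\varepsilon|$. On $U$, the ratio $q=\tilde\varphi_\varepsilon/\varphi_\varepsilon$ is thus continuous and of modulus one, with $q(0)=1$ and $q(-u)=1/q(u)$. Moreover,
$$\varphi_X(u_1+\dots+u_N)=\tilde\varphi_X(u_1+\dots+u_N)\,q(u_1)\cdots q(u_N),\qquad u_j\in U. \tag{3.3}$$
Since $0\in U$, this also holds with fewer than $N$ variables.

Because $\varphi_X$ has no zeros near 0, we get $q(u+v)=q(u)q(v)$ for small $u,v$. Hence $q(u)=e^{icu}$ near 0 for some real $c$, and by (3.3) the pair $Q^c$ is aligned with $P$. If both errors are centered, differentiation at 0 gives $c=0$.

From now on let $Q$ be aligned with $P$. Choose $\delta>0$ such that $\tilde\varphi_X=\varphi_X\ne0$ on $(-\delta,\delta)$. Then (3.3) yields
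$$q(u_1)\cdots q(u_l)=1\quad\text{whenever } l\le N,\ u_j\in U,\ |u_1+\dots+u_l|<\delta. \tag{3.4}$$

(ii) *The terms involving $t_k$.* Let $2k\le N$, and apply (3.4) to $u_1,\dots,u_k,-v_1,\dots,-v_k$. This shows that
$$p(u_1+\dots+u_k)=q(u_1)\cdots q(u_k)$$
is a well-defined function on $kU$, and that $p(s)=p(s')$ if $|s-s'|<\delta$. The set $I=kU\cap(-t_k,t_k)$ is dense in $(-t_k,t_k)$. Each of its points can therefore be reached from 0 by finitely many steps within $I$ of length less than $\delta$. Hence $p=1$ on $I$.

By (3.3), $\tilde\varphi_X=\varphi_X$ on $\lfloor N/k\rfloor I$, and by continuity for all $|\omega|\le\lfloor N/k\rfloor t_k$. If $u\in U$ and $|u|\le\lfloor(N-1)/k\rfloor t_k$, then $-u$ lies within $\delta$ of a point of $\lfloor(N-1)/k\rfloor I$. So $q(u)=1$ by (3.4). Outside $U$, both $\tilde\varphi_\varepsilon$ and $\varphi_\varepsilon$ vanish.

(iii) *The terms involving $\lambda_N$.* We may assume $0<\sigma<\infty$, since $\sigma=0$ implies $t_1=\infty$. Put
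$$V=\{u\in U:q(u)=1\},\qquad s_k=r(kV),\qquad s_0=0.$$
The set $V$ is symmetric and contains a neighborhood of 0, so $0<s_1\le s_2\le\cdots$. By (3.3) and (3.4),
$$\tilde\varphi_X=\varphi_X\ \text{ on }\overline{NV},\qquad U\cap(-s_{N-1}-\delta,\ s_{N-1}+\delta)\subset V. \tag{3.5}$$
It remains to prove that $s_{N-1}\ge(N-1)\lambda_N$ and $s_N\ge N\lambda_N$.

Call a point *flat* if it is a limit of points outside $\overline V$. Let $u$ be flat and $|u|\le s_{N-1}$. By (3.5), $u$ is a limit of points near which $\varphi_\varepsilon$ vanishes identically. Since $\varphi_\varepsilon$ is twice continuously differentiable, $\varphi_\varepsilon(u)=\varphi_\varepsilon'(u)=\varphi_\varepsilon''(u)=0$.

Flat points are supplied by the following observation:
$$\text{if }s_k<\infty,\text{ then }s_k/k\text{ and all points of }[s_k-s_{k-1},\,s_k+s_{k-1}]\text{ are flat.} \tag{3.6}$$
To see this, take $y_\nu\to s_k$ with $y_\nu\notin\overline{kV}$. Then $y_\nu/k\notin\overline V$. Also $y_\nu-v\notin\overline V$ for $|v|\le s_{k-1}$, because such $v$ belong to $\overline{(k-1)V}$.

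We show by induction that $s_k\ge k\lambda_{k+1}$ for $0\le k\le N-1$. This is trivial for $k=0$. Suppose that it holds for $k-1$ and that $L=s_k/k<\lambda_{k+1}$. For $2\le j\le k$,
$$0\le s_k-jL\le(k-2)\frac\pi\sigma\le(k-1)(1-k^{-2})\frac\pi\sigma\le(k-1)\lambda_k\le s_{k-1}.$$
By (3.6), the points $L,2L,\dots,kL$ are flat, and none exceeds $s_{N-1}$. Lemma 3.1 with $M=k+1$ gives $L\ge\lambda_{k+1}$, a contradiction. In particular, $s_{N-1}\ge(N-1)\lambda_N$.

Finally, suppose that $L=s_N/N<\lambda_N$. For $1\le j\le N-1$, both $jL$ and $s_N-jL$ lie in $[0,s_{N-1}]$. By (3.6) the points $jL$ are flat. Lemma 3.1 with $M=N$ gives $L\ge\lambda_N$, again a contradiction. $\square$

The next lemma turns agreement on a frequency band into a bound on distances. We write $\hat f(\omega)=\int e^{i\omega x}f(x)\,dx$.

**Lemma 3.2.** *Let $S$ be a distribution and $T\in(0,\infty]$. There is a distribution $S^\circ$ such that $d(S^\circ,S')\le\pi/(2T)$ for every distribution $S'$ whose characteristic function agrees with that of $S$ for $|\omega|\le T$. In particular, $d(S,S')\le\pi/T$.*

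**Proof.** Only $T<\infty$ needs a proof. We use the classical best $L^1$ approximation of a step function; see Vaaler [18, Theorem 4]. It provides an entire function $\Theta$ of exponential type $T$, real and bounded on $\mathbb R$, such that $\kappa=1_{[0,\infty)}-\Theta$ has $\|\kappa\|_1=\pi/(2T)$. By the Paley–Wiener theorem, $1+i\omega\hat\kappa(\omega)=0$ for $|\omega|>T$.

Let $F_{S'}$ be the distribution function of $S'$ and put $A_{S'}=F_{S'}-\kappa*S'$. The distributional derivative of $A_{S'}-A_S$ has Fourier transform
$$(\varphi_{S'}(\omega)-\varphi_S(\omega))(1+i\omega\hat\kappa(\omega))=0 .$$
Thus $A_{S'}-A_S$ is constant almost everywhere. It is the sum of an integrable function and a function vanishing at infinity, so the constant is zero. With $A=A_S$, we conclude that $\|F_{S'}-A\|_1\le\pi/(2T)$ for all these $S'$.

The function $A$ need not be monotone, so we rearrange it. For $0<y<1$ define
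$$A^-(y)=\int\big(1\{A(x)<y\}-1\{x<0\}\big)\,dx .$$
The integral converges absolutely, by Markov's inequality applied to $A-F_S\in L^1$. It is nondecreasing in $y$. Applied to a distribution function, the same formula gives the quantile function. By Fubini's theorem,
$$\int_0^1|A^-(y)-F_{S'}^-(y)|\,dy\le\|A-F_{S'}\|_1\le\frac{\pi}{2T}.$$
Let $S^\circ$ be the image of the uniform distribution on $(0,1)$ under $A^-$. The left-hand side is then an upper bound for $d(S^\circ,S')$. $\square$

We also need a compactness argument, which follows the pattern of [16]. Put $\rho(Q)=\int|\varphi_Q-\varphi_P|K$.

**Lemma 3.3.** *Suppose that $\rho(Q_n)\to0$. Then the distribution of $Z_1$ under $Q_n$ converges weakly to its distribution under $P$. If the sequence $(Q_{\varepsilon,n})$ is tight, every subsequence of $(Q_n)$ has a further subsequence converging weakly to a pair equivalent to $P$. Tightness holds if each $Q_{\varepsilon,n}$ has 0 as a median.*

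**Proof.** Every subsequence has a further one along which $\varphi_{Q_n}\to\varphi_P$ almost everywhere. By Parseval's identity and dominated convergence, the expectations of all Schwartz functions of $Z_1$ converge. This proves the first assertion.

In particular, $X_1+\varepsilon_{11}$ and $\varepsilon_{11}-\varepsilon_{12}$ are tight under $(Q_n)$. If $\varepsilon_{11}$ is tight, then so is $X_1$, and every weak limit point $Q$ satisfies $\varphi_Q=\varphi_P$. The last assertion follows from the symmetrization inequality $\Pr(|\varepsilon_{11}|>x)\le2\Pr(|\varepsilon_{11}-\varepsilon_{12}|>x)$, which holds when 0 is a median. $\square$

**Proof of Theorem 2.1.** The function $\hat\varphi_n(\omega)$ is an average of $n$ i.i.d. variables of modulus at most one with mean $\varphi_P(\omega)$. By Jensen's inequality, $E\rho_n(P)^6=O(n^{-3})$. The Borel–Cantelli lemma shows that, almost surely,
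$$\sup_Q|\rho_n(Q)-\rho(Q)|\le\rho_n(P)<n^{-1/4}\quad\text{for all large }n. \tag{3.7}$$
We work on this event. If the classes used in the minimization contain pairs $P_n$ with $\rho(P_n)\to0$, then
$$\rho(\hat P_n)\le\rho(P_n)+2\rho_n(P)+\delta_n\to0. \tag{3.8}$$
Let $\mathcal A$ be the set of pairs aligned with $P$. By Lemmas 2.1 and 3.2,
$$d(Q_X,P_X)\le\pi/T_X,\qquad d(Q_\varepsilon,P_\varepsilon)\le\pi/T_\varepsilon\qquad\text{for all }Q\in\mathcal A. \tag{3.9}$$

(i) Here (3.8) holds with $P_n=P$. Shift $\hat P_n$ so that its error distribution has median 0. This does not change $\rho$. By Lemma 3.3, every subsequence has a further one converging to a pair equivalent to $P$. By Lemma 2.1, a shift of this limit belongs to $\mathcal A$. Therefore
$$\inf_{c\in\mathbb R}\ \inf_{Q\in\mathcal A}\big\{d(\hat P^c_{X,n},Q_X)+d(\hat P^c_{\varepsilon,n},Q_\varepsilon)\big\}\to0,$$
and (2.1) follows from (3.9). The bounds in terms of $\sigma$ follow from $T_X\ge N\lambda_N$ and $T_\varepsilon\ge(N-1)\lambda_N$.

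(ii) Almost surely, $\hat\mu_n\to\mu=E|\varepsilon_{11}-\varepsilon_{12}|$. Let $P_n$ be obtained from $P$ by multiplying the errors by $\min(1,\hat\mu_n/\mu)$, with $P_n=P$ if $\mu=0$. These pairs are admissible and converge weakly to $P$, so (3.8) holds.

Let $\xi_n,\xi_n'$ be independent with distribution $\hat P_{\varepsilon,n}$. By Lemma 3.3, $\xi_n-\xi_n'$ converges in distribution to $\varepsilon_{11}-\varepsilon_{12}$. Since also $\limsup E|\xi_n-\xi_n'|\le\mu$, these differences are uniformly integrable. As $E\xi_n'=0$, Jensen's inequality gives
$$E(|\xi_n|-x)_+\le E(|\xi_n-\xi_n'|-x)_+\qquad\text{for all }x>0.$$
Hence $(\xi_n)$ is uniformly integrable. By Lemma 3.3, $(\hat P_n)$ is relatively compact, and its limit points are equivalent to $P$ and have centered errors. They belong to $\mathcal A$ by Lemma 2.1, and (3.9) applies.

(iii) Under (B) we have $T_X=T_\varepsilon=\infty$, so $\mathcal A=\{P\}$. For the median-centered estimator, (3.8) holds with $P_n=P$. By Lemmas 3.3 and 2.1, the sequence is relatively compact and each limit point has the form $P^c$. Having 0 as a median is preserved under weak limits. Uniqueness of the median of $P_\varepsilon$ then forces $c=0$. $\square$

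All our examples come from one construction. Given $\Omega>0$, put $h=2\pi/\Omega$. For a function $f$ and $z\in\mathbb R$, let $f^{[z]}$ be the measure with mass $hf(x)$ at each point $x\in z+h\mathbb Z$.

**Lemma 3.4.** *Let $N\ge1$, $a,a'>0$ and $Na+a'\le\Omega$. Let $f$ and $g$ be even, continuous real functions of order $O(|x|^{-2})$ with integral one. Suppose that $\hat f$ vanishes outside $(-a,a)$ and $\hat g$ vanishes outside $(-a',a')$. If $g\ge0$, and $f\ge0$ on $z+h\mathbb Z$, then*
$$P^+=(g^{[-z]},f^{[z]})\qquad\text{and}\qquad P^-=(g^{[z]},f^{[-z]})$$
*are aligned pairs of probability distributions.*

**Proof.** By the Poisson summation formula, the Fourier transform of $f^{[z]}$ is
$$\sum_{l\in\mathbb Z}e^{il\Omega z}\hat f(\omega-l\Omega), \tag{3.10}$$
and likewise for $g$. Near 0 this equals $\hat f(\omega)$. So all four measures are probability distributions, and their characteristic functions near 0 do not depend on $z$. Further,
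$$\varphi_{P^+}(\omega)=\sum_{l_0,\dots,l_N}e^{i(l_1+\dots+l_N-l_0)\Omega z}\ \hat g\Big(\sum_j\omega_j-l_0\Omega\Big)\prod_{j=1}^N\hat f(\omega_j-l_j\Omega).$$
A nonzero term requires $|l_1+\dots+l_N-l_0|\,\Omega<Na+a'\le\Omega$, so its exponential factor is 1. The sum is thus unchanged when $z$ is replaced by $-z$. $\square$

For $a>0$, let $g_a$ be an even probability density in the Schwartz class whose Fourier transform is positive on $(-a,a)$ and zero elsewhere. One can take the normalized square of the Fourier transform of an even, smooth function that is positive on $(-a/2,a/2)$ and zero elsewhere.

**Proof of Theorem 2.2.** (i) If $P_\varepsilon$ is known, two signal distributions give the same distribution of $m$ replicates exactly when their characteristic functions agree on $mU$. If $mU$ is dense, they then coincide. Otherwise $mU$ misses an interval $(\omega_0-a,\omega_0+a)$ with $0<a<\omega_0$, and its mirror image. The two densities $g_a(x)(1\pm\cos\omega_0x)$ then cannot be distinguished.

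For the example, apply Lemma 3.4 with $N=2m-1$, $\Omega=2m$, $f=g=g_1$ and $z=h/4$. By (3.10), $U=(-1,1)+2m\mathbb Z$, so $mU=(-m,m)+2m\mathbb Z$ is dense. All moments are finite and the means are zero. The characteristic functions of $g_1^{[z]}$ and $g_1^{[-z]}$ agree near 0, but they take the values $i$ and $-i$ at $\Omega$. Hence neither distribution is a translate of the other.

(ii) Let $\Omega=N$, $h=2\pi/N$, $0<\tau<\pi/N$, $x_\pm=\pi\pm\tau$ and $z=x_-$. For $C>0$ put
$$f_\tau(x)=C\,\frac{\cos x+\cos\tau}{(x^2-x_-^2)(x^2-x_+^2)}.$$
This is an even entire function of exponential type exactly 1. On the real line, $f_\tau$ and $f_\tau'$ are $O(|x|^{-4})$. Hence, for $j=0,1,2$, the Fourier transform of $x^jf_\tau$ is continuous and vanishes outside $(-1,1)$. Poisson summation over $x_-+2\pi\mathbb Z$ gives
$$\int x^jf_\tau(x)\,dx=2\pi\big\{x_-^j\,f_\tau(x_-)+(-x_+)^jf_\tau(-x_+)\big\},\qquad j=0,1,2.$$
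Both values of $f_\tau$ on the right are positive, so we can choose $C$ with $\int f_\tau=1$. The first two moments of $f_\tau$ are then those of a distribution on $\{x_-,-x_+\}$. Its mean is zero because $f_\tau$ is even. Therefore
$$\int x^2f_\tau(x)\,dx=x_-x_+=\pi^2-\tau^2 .$$
The function $f_\tau$ can be negative only in the open intervals $(x_-,x_+)+2\pi k$. These have length $2\tau<h$, and their left endpoints lie in $z+h\mathbb Z$. Thus $f_\tau\ge0$ on $z+h\mathbb Z$.

Lemma 3.4 requires a slightly smaller spectrum. Let $\zeta$ be the convolution of $(1+|x|)^{-7/2}$ with $g_{1/2}$. It lies between two positive multiples of $(1+|x|)^{-7/2}$, and $\hat\zeta$ vanishes outside $(-1/2,1/2)$. For $0<\eta<1/2$,
$$|f_\tau((1-\eta)x)-f_\tau(x)|\le C_1(1+|x|)^{-4}\min(1,\eta|x|)\le C_2\sqrt\eta\,\zeta(x),$$
with constants that do not depend on $\eta$. Let $f_{\tau,\eta}$ be the function $f_\tau((1-\eta)x)+C_2\sqrt\eta\,\zeta(x)$, normalized to have integral one. It is nonnegative on $z+h\mathbb Z$, and its Fourier transform vanishes outside $(-1+\eta,1-\eta)$. Moreover, $\int(1+x^2)|f_{\tau,\eta}-f_\tau|\,dx\to0$ as $\eta\to0$.

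Lemma 3.4 applies with $f=f_{\tau,\eta}$, $g=g_\eta$, $a=1-\eta$ and $a'=\eta$. Since (3.10) equals $\hat f$ near 0, the errors of $P^\pm$ are centered and have a common variance
$$\sigma_{\tau,\eta}^2\to\pi^2-\tau^2\qquad(\eta\to0). \tag{3.11}$$

The number $e^{iNz}$ is not real, because $0<N\tau<\pi$. By (3.10), the two signal characteristic functions differ at $N$. At $N-u$, with $0<u<1$, the error characteristic functions equal $e^{\pm iNz}\hat f_{\tau,\eta}(u)$. As $f_\tau$ has type exactly 1, there are $u$ arbitrarily close to 1 with $\hat f_\tau(u)\ne0$. For such $u$ and small $\eta$, the two values differ.

Multiply all variables by $\sigma/\sigma_{\tau,\eta}$. The error variance becomes $\sigma^2$, and the two frequencies become $N\sigma_{\tau,\eta}/\sigma$ and $(N-u)\sigma_{\tau,\eta}/\sigma$. Choose first $\tau$ close to $\pi/N$, then $u$ close to 1, and then $\eta$ small. By (3.11), the two frequencies come arbitrarily close to $N\lambda_N$ and $(N-1)\lambda_N$. $\square$

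For known or symmetric errors a slightly wider band is determined. This rests on the following lemma.

**Lemma 3.5.** *If $0<\sigma<\infty$, then $t_k\ge k\lambda_{2k}=(\pi/\sigma)\sqrt{k^2-1/4}$ for every $k\ge1$.*

**Proof.** Use (3.6) with $U$ and $t_k$ in place of $V$ and $s_k$. Now $\varphi_\varepsilon$ and its first two derivatives vanish at every flat point. For $k=1$ the claim is Lemma 3.1 with $M=2$.

Let $k\ge2$, assume the claim for $k-1$, and suppose that $t_k<\infty$. The point
$$L=\min\{t_k/k,\ t_{k-1}/(k-1)\}$$
is flat, and $(2k-1)L\le t_k+t_{k-1}$. If $2L\ge t_k-t_{k-1}$, then $L,2L,\dots,(2k-1)L$ are all flat. Lemma 3.1 gives $t_k\ge kL\ge k\lambda_{2k}$. Otherwise we use $L\ge\lambda_2$ and obtain
$$t_k>t_{k-1}+2L\ge\frac\pi\sigma\Big(k-\frac32+\sqrt3\Big)>\frac{k\pi}{\sigma}.\qquad\square$$

**Proof of Theorem 2.3.** (i) The estimator is measurable, since only countably many candidates are involved. Work on the event where (3.7) holds and $\hat\sigma_n^2\to\sigma^2$.

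The pair $P$ is a weak limit of pairs in $\mathcal D$ whose error variances tend to $\sigma^2$, and $\rho_n$ is weakly continuous. So $P$ lies in the closure of $\mathcal C_n$ for large $n$. Since $\mathcal S$ is dense, it follows for every distribution $S$ that
$$d(\check P_n,P_X)\le\sup_{Q\in\mathcal C_n}d(\check P_n,Q_X)\le\sup_{Q\in\mathcal C_n}d(S,Q_X)+\frac1n .$$
Any sequence $Q_n\in\mathcal C_n$ has $\rho(Q_n)\to0$ and centered errors with bounded variances. By Lemma 3.3 it is relatively compact. Its limit points have centered errors, so they lie in $\mathcal A$ by Lemma 2.1. Therefore
$$\limsup_{n\to\infty}d(\check P_n,P_X)\le\inf_S\ \sup_{Q\in\mathcal A}d(S,Q_X). \tag{3.12}$$
By Lemmas 2.1 and 3.2, the right-hand side is at most $\pi/(2T_X)$.

(ii) Since $d\le2b$, Fatou's lemma transfers almost sure upper bounds to expectations. This gives the upper bound for $\mathcal R$.

For symmetric errors, restrict $\mathcal D$ to pairs with symmetric errors. For known errors, replace $\mathcal D$ by $\mathcal S\times\{P_\varepsilon\}$. Then (3.12) holds with the supremum restricted to aligned pairs with symmetric errors, or with error distribution $P_\varepsilon$, respectively. In both cases the ratio $q$ takes only the values $\pm1$.

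The set $V=\{q=1\}$ is therefore the set where $(\varphi_\varepsilon+\tilde\varphi_\varepsilon)/2$ does not vanish. This is the characteristic function of a distribution with variance $\sigma^2$. We may assume $\sigma>0$, and Lemma 3.5 gives $r(NV)\ge N\lambda_{2N}$. By (3.5) and Lemma 3.2, the asymptotic error is at most
$$\frac{\pi}{2N\lambda_{2N}}=\frac{\sigma}{\sqrt{4N^2-1}}.$$

For the lower bounds, take $f=f_{\tau,\eta}$ and $g=g_\eta$ from the proof of Theorem 2.2(ii), with $\tau=\pi/(2N)$. Use the symmetric error distribution
$$P_\varepsilon=\tfrac12\big(f^{[z]}+f^{[-z]}\big),$$
which has variance $\sigma_{\tau,\eta}^2$. Here $Nz=N\pi-\pi/2$. Hence $\cos(lNz)=0$ for odd $l$, and $\sin(lNz)=0$ for even $l$. By (3.10),
$$NU\subset\big(-N(1-\eta),\,N(1-\eta)\big)+2N\mathbb Z,$$
whereas the characteristic functions of $g^{[z]}$ and $g^{[-z]}$ differ only within distance $\eta$ of the odd multiples of $N$. These two sets are disjoint. So the two signal distributions, combined with the same $P_\varepsilon$, give the same distribution of the data.

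The supporting lattices $\pm z+h\mathbb Z$ are at distance $\pi/N$ from each other. After rescaling to error variance $\sigma_0^2$, this distance becomes
$$\Delta_\eta=\frac{\pi\sigma_0}{N\sigma_{\tau,\eta}}\ \longrightarrow\ \frac{\sigma_0}{\sqrt{N^2-1/4}}\qquad(\eta\to0),$$
by (3.11). For small $\eta$ we have $\Delta_\eta\le\sigma_0\le b$. The distance to one of the lattices, truncated at $\Delta_\eta$, is then an admissible test function. Thus the two signal distributions are at $d$-distance at least $\Delta_\eta$.

By the triangle inequality, for every $n$, every estimator has expected error at least $\Delta_\eta/2$ under one of the two. This holds even if the estimator uses $P_\varepsilon$. Letting $\eta\to0$ shows that $\mathcal R$, $\mathcal R_{\rm sym}$ and $\mathcal R_{\rm known}$ are all at least $\sigma_0/\sqrt{4N^2-1}$. $\square$
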